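# The Price of Subspace Orthogonalization: A 2/3 Law for SUMO-Type Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

SUMO orthogonalizes its moment in a rank-$r$ subspace and takes a gradient step in the remaining directions. We determine how much worst-case acceleration such a design can provide. We consider optimizers for $m\times n$ matrices whose iterates combine past descent directions, with arbitrary nonnegative weights, and up to $r$ new rank-one corrections per step. The loss is $L$-smooth in the operator norm with initial gap $\Delta$, and the goal is a gradient of nuclear norm at most $\varepsilon$. Full orthogonalization needs $O(H)$ steps, where $H=L\Delta/\varepsilon^2$. For every $\delta>0$, we prove that these optimizers need $(n/r)^{2/3-\delta}H$ steps when $n/r$ is large, $H\ge(n/r)^\delta$, and the matrix is sufficiently tall. The bound holds with exact gradients and unlimited memory. It covers all deterministic methods of this form, and all randomized ones whose corrections stay in rows already reached by a gradient. A randomized method in the class, which stores a full-size moment, takes $O((n/r)^{2/3}H)$ expected steps, so the exponent $2/3$ is optimal.

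## 1 Introduction

Orthogonalized updates, as in Muon [2], perform steepest descent in the operator norm. Because orthogonalizing a large matrix is expensive, Refael, Smorodinsky, Tirer and Lindenbaum [1] proposed SUMO, which does so only inside an adaptively chosen subspace. Given the gradient $G$, a rank-$r$ basis $Q$ and the orthogonalized projected moment $O$, its update is

$$
W\leftarrow(1-\eta\lambda)W-\alpha\eta\,\big(G-Q(Q^\top G-O)\big).\tag{1}
$$

Thus SUMO is a gradient step plus a correction of rank at most $r$. Its authors report faster training and state a stationarity guarantee in the Frobenius norm. They leave open how much of the advantage of full orthogonalization survives the rank restriction.

To formalize this question, let $m\ge n$ and write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms. Let $\mathcal F(L,\Delta)$ consist of the differentiable $f:\mathbb R^{m\times n}\to\mathbb R$ with

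$$
\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|,\qquad f(0)-\inf f\le\Delta .
$$

We seek $W$ with $\|\nabla f(W)\|_*\le\varepsilon$, and put $H=L\Delta/\varepsilon^2$. If $G=U\Sigma V^\top$, the step $-\|G\|_*UV^\top/L$ lowers $f$ by at least $\|G\|_*^2/(2L)$. Full orthogonalization therefore needs $O(H)$ steps in every dimension.

One might hope to recover this rate at small rank through better subspaces, error feedback, line searches or stronger momentum. We construct a single loss that defeats all of these at once, as long as the full gradients enter with nonnegative weights. We also show that the resulting exponent is attained. Table 1 summarizes the comparison.

**Table 1.** Worst-case number of steps with exact gradients, divided by $H$. The new lower bound assumes large $n/r$, $H\ge(n/r)^\delta$, and tall matrices.

| Methods | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | $\Omega(1)$ [9] | $O(1)$ |
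| Gradient descent or momentum, fixed parameters | $\Omega(n)$ [13] | $O(n)$ |
| Rank-$r$ corrected and row-respecting (Definition 3.1) | $(n/r)^{2/3-\delta}$ (Theorem 3.3) | $O((n/r)^{2/3})$ in expectation (Theorem 3.6) |

## 2 Related Work

**Low-rank optimizers.** GaLore [3], Dion [4] and low-rank Muon [5] make low-rank updates. The nuclear-norm guarantees of [5] require the discarded part of the gradient or moment to be small, which may force the rank to grow. Orth-Dion [6] is analyzed in a rank-$r$ Ky Fan geometry. PMRC [7] has the form (1) and converges in a mixed nuclear and Frobenius measure. Experiments in [8] find that orthogonalizing a tenth of the spectrum does not recover Muon.

**Lower bounds.** Carmon et al. [9] proved the Euclidean $\Omega(H)$ bound, which embeds in one column of a matrix. The dimension-dependent bounds of [11, 12] are caused by noise and apply to Muon too. The closest work is that of Tao et al. [13], who separate Muon from SGD with momentum and fixed hyperparameters. Zhang and Lin [14] prove a dimension-dependent bound for row-normalized variants of Muon. Neither separation allows arbitrary low-rank corrections. With such corrections and exact gradients, we know of no earlier bound above $\Omega(H)$.

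**Techniques.** We use zero-chains and resisting rotations from [9], a gate modeled on [10], a smoothed Nemirovski function as in [15], and restricted isometries [16]. The matching algorithm adapts the online-to-nonconvex conversion of [17], with the exponential step scaling of [18].

## 3 Method and Main Results

### 3.1 Lower bound: rank-$r$ corrections are polynomially slower than full orthogonalization

All proofs are in Appendix A.

**Definition 3.1 (Rank-$r$ corrected run).** A sequence $W_0=0,W_1,\dots$, with $G_s=\nabla f(W_s)$, is a *rank-$r$ corrected run* if there are matrices $C_{s,i}$ of rank at most one and numbers $c_{ts}\ge0$ such that

$$
W_t\in-\sum_{s<t}c_{ts}G_s+\operatorname{span}\{C_{s,i}:s<t,\ 1\le i\le r\}.\tag{2}
$$

It is *row-respecting* if every nonzero row of $C_{s,i}$ is nonzero in one of $G_0,\dots,G_s$.

**Remark 3.2 (What is covered).** All coefficients may be chosen afresh at each step. A method can therefore backtrack, keep full-size moments and reuse old corrections. The definition includes (1) for $\alpha,\eta\ge0$ and $\eta\lambda\le1$, with any refresh schedule, moment transport and orthogonalization routine. It also includes the fixed-rank methods of [3–7]. Such methods are row-respecting when their left bases lie in the column space of past gradients. Truncated and randomized SVD have this property once zero singular values are discarded.

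**Theorem 3.3 (Lower bound).** *For every $\delta\in(0,2/3)$ there is $\kappa_0$ such that the following holds. Let $r\ge1$, and suppose that*

$$
\kappa=n/r\ge\kappa_0,\qquad H\ge\kappa^\delta,\qquad m\ge n\kappa H .
$$

*Then there is $f\in\mathcal F(L,\Delta)$ on which every row-respecting rank-$r$ corrected run satisfies*

$$
\|\nabla f(W_t)\|_*>\varepsilon\qquad\text{for all }t\le\kappa^{2/3-\delta}H .
$$

The theorem concerns every run on one fixed function. Randomization, function values and even complete knowledge of $f$ therefore do not help.

**Corollary 3.4 (Unrestricted corrections).** *Suppose also that $m\ge2n\kappa H$. For every deterministic first-order algorithm that chooses its corrections and iterates as in (2), there is $f\in\mathcal F(L,\Delta)$ with the same conclusion. The algorithm need not be row-respecting.*

**Remark 3.5 (Varying rank).** A run of $T$ steps with total correction rank $rT$ becomes a rank-$r$ corrected run of at most $2T$ steps when queries are repeated. Up to a factor of two, the bounds thus hold with $r$ an upper bound on the average rank.

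### 3.2 Method

The main difficulty is that a penalty on unwanted singular directions has a gradient that removes those directions at no cost in rank. The hard loss avoids this through four components. We describe them informally, taking $L=\varepsilon=1$.

- **Block 1 (Flat signal).** The gradient contains a large block with small, equal singular values. Advancing that block by $y$ requires total gradient weight about $ny$.
- **Block 2 (Spikes).** The gradient also contains a spike with singular values about $1/(k\max\{i,r\})$, for $i\lesssim rk$. Supplying a new spike costs only $1/k^2$ in loss. Combinations of $k$ spikes cannot be removed with rank $rk$, so advancing by $y$ leaves a remainder of operator norm about $ny/(rk^2)$.
- **Block 3 (Switching).** When the remainder reaches order one, the loss switches to a fresh flat block. The gradient of the switch is weaker than the spikes while $y\ll1/k$. This permits $k^3\approx n/r$, giving $k^2\approx(n/r)^{2/3}$ steps per unit of loss.
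- **Block 4 (Hierarchy).** After $k$ steps, an optimizer can return and remove old spikes. We therefore nest the construction in a tree. Each level has higher rank, lasts longer, and is protected by fresh copies of the level below.

### 3.3 The exponent is attained

Normalize $L=1$. For $G=\sum_i g_iu_iv_i^\top\ne0$, choose $\tau>0$ with $\sum_i g_i\min\{rg_i,\tau\}=\tau^2$, and set

$$
S(G)=\sum_i\min\{rg_i,\tau\}\,u_iv_i^\top .
$$

For $G=0$, set $\tau=0$ and $S(G)=0$. Like (1), this step equalizes the leading singular values and follows the gradient elsewhere.

**Algorithm 1.** Let $k=\lceil(n/r)^{1/3}\rceil$, $T=k\lceil1225kH\rceil$, $v=\sqrt{\Delta/T}$ and $X_0=0$. For $t=0,\dots,T-1$:

1. If $k$ divides $t$, start a new phase by setting $M_t=0$.
2. Draw $\gamma_t\sim\mathrm{Exp}(1)$. Set $Y_t=X_t-\gamma_tM_t$ and $G_t=\nabla f(Y_t)$.
3. Set $X_{t+1}=Y_t-S(G_t)$.
4. Obtain $M_{t+1}$ from $M_t+S(G_t)/2$ by lowering each singular value above $2v$ to $v$.

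Return a uniformly random $Y_t$.

**Theorem 3.6 (Upper bound).** *Let $1\le r\le n\le m$, $H\ge1$ and $f\in\mathcal F(L,\Delta)$. The output $Y$ of Algorithm 1 satisfies $\mathbb E\|\nabla f(Y)\|_*\le\varepsilon$. With some queries repeated, its queries form a row-respecting rank-$r$ corrected run of expected length $O((n/r)^{2/3}H)$.*

## 4 Discussion

In the regime of Theorem 3.3, the optimal complexity of the class is $(n/r)^{2/3+o(1)}H$. In particular, these methods achieve the dimension-free rate of full orthogonalization only if $r=\Omega(n)$.

The result is a worst-case, asymptotic statement about tall matrices, and it does not contradict the experiments of [1]. The proof uses $c_{ts}\ge0$, so it does not cover signed gradient weights. Nor does it cover entrywise or columnwise rescaling of the residual. Algorithm 1 stores a full moment, and the exponent under SUMO's memory budget may be larger than $2/3$.

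## A Proofs of Section 3

Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1]$, $0<\theta<1$ on $(1,2)$, and $\theta=1$ on $[2,\infty)$. Put $\psi(x)=\theta(|x|)$. Fix a smooth $\phi$ with $\phi(x)=x$ on $[-2,2]$, $0\le\phi'\le1$ and $|\phi|\le3$. We repeatedly use that a nonnegative differentiable function has zero gradient wherever it vanishes.

### A.1 Three preliminary lemmas

Given $M$ and $q\ge\max\{3,\log M\}$, and a vector $x$ with at most $M$ entries, let $\operatorname{smax}(x)$ be the unique $\mu$ with $\sum_i(1+x_i-\mu)_+^q=1$. Put $\operatorname{smin}(x)=-\operatorname{smax}(-x)$.

**Lemma A.1 (Soft maximum).** *We have $\max x\le\operatorname{smax}x<\max x+1$, and appending an entry cannot decrease $\operatorname{smax}$. This function is $C^2$. Its gradient is a probability vector that vanishes at every $i$ with $x_i\le\max x-1$. Its second derivative along $\dot x$ is $O(q\|\dot x\|_\infty^2)$.*

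*Proof.* The first two claims follow from the definition. Put $y_i=(1+x_i-\mu)_+\in[0,1]$. Implicit differentiation gives

$$
\partial_i\mu=\frac{y_i^{q-1}}{\sum_j y_j^{q-1}},\qquad
\ddot\mu=(q-1)\frac{\sum_i y_i^{q-2}(\dot x_i-\dot\mu)^2}{\sum_j y_j^{q-1}} .
$$

The denominator is at least $1$, and $\sum_i y_i^{q-2}\le M^{2/q}\le e^2$ by Hölder's inequality. ∎

**Lemma A.2 (Sparse selector).** *For $M\ge2$ there is a smooth map $w$ from $\mathbb R^{M-1}$ to the probability vectors in $\mathbb R^M$ with the following properties.*

*(a) The vector $w(b)$ has $O(\log M)$ nonzero entries. Its first two derivatives along any $\dot b$ with $\|\dot b\|_\infty\le1$ have $\ell_1$ norms $O(\log M)$ and $O(\log^2M)$. Derivatives involving $b_j$ vanish unless $1<b_j<3$.*

*(b) Suppose $b$ is nonincreasing and $w_j(b)>0$. Then $b_{j-1}>1$ if $j>1$, and $b_j<3$ if $j<M$.*

*(c) If the numbers $V_j$ are nondecreasing on the support of $w(b)$, then $\sum_jV_j\,\partial_iw_j(b)\ge0$ for every $i$.*

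*Proof.* Set $w^{[i,i]}=\mathbf e_i$. For $i<l$, split at $j=\lfloor(i+l)/2\rfloor$ and set

$$
w^{[i,l]}=(1-\theta(b_j))\,w^{[i,j]}+(\theta(b_j)-\theta(b_j-1))\,\mathbf e_{j+1}+\theta(b_j-1)\,w^{[j+1,l]} .
$$

Take $w=w^{[1,M]}$. The first and third coefficients are never both positive, so each level of the recursion adds at most one index to the support. Each level adds $O(1)$ to the first-derivative bound and $O(\log M)$ to the second. This proves (a).

An index $j$ can receive weight in two ways. As a middle term, it requires $1<b_{j-1}<3$, and hence $b_j<3$. As a singleton interval, it requires $b_{j-1}>2$ and $b_j<2$, whenever these entries exist. This proves (b).

Each $j$ is the split point of exactly one interval. Hence $\partial_jw$ is a nonnegative multiple of

$$
\theta'(b_j)\big(\mathbf e_{j+1}-w^{[i,j]}\big)+\theta'(b_j-1)\big(w^{[j+1,l]}-\mathbf e_{j+1}\big).
$$

When $\partial_jw$ is nonzero, it moves mass rightward between indices in the support of $w(b)$. This proves (c). ∎

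**Lemma A.3 (Spikes that resist low-rank correction).** *For $k\ge2$ there are $d$ with $rk\le d=O(rk\log k)$ and matrices $\Lambda_1,\dots,\Lambda_k\in\mathbb R^{14rk\times d}$ with $\|\Lambda_j\|_*=O(\log k)$ and $\|\Lambda_j\|_F^2\le2/r$, such that*

$$
\Big(\sum_j|a_j|\Big)^2\le56rk\sum_j a_j^2\,\|\Lambda_j(I-P)\|_F^2
$$

*for all reals $a_j$ and every orthogonal projector $P$ of rank at most $rk$.*

*Proof.* By [16, Theorem 5.2], for $M\ge2B$ there is a $d\times M$ matrix $\Phi$, with $d=O(B\log(M/B))$, such that $\frac12\|x\|_2^2\le\|\Phi x\|_2^2\le\frac32\|x\|_2^2$ for all $B$-sparse $x$. Take $B=6rk$ and $M=14rk^2$, so that necessarily $d\ge rk$. Normalizing the columns gives unit vectors $y_{j,i}$, for $j\le k$ and $i\le14rk$, any $6rk$ of which satisfy $\|\sum yy^\top\|\le3$. Let row $i$ of $\Lambda_j$ be $y_{j,i}^\top/\max\{i,r\}$. The norm bounds follow by summing over rows.

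Call $y$ bad if $\|Py\|_2^2>1/2$. There are fewer than $6rk$ bad vectors, since $6rk$ of them would give $3rk<\operatorname{tr}(P\sum yy^\top)\le3rk$. Suppose $\Lambda_j$ has $B_j$ bad rows. At least $B_j+r$ of its first $2(B_j+r)$ rows are good, so

$$
\|\Lambda_j(I-P)\|_F^2\ge\frac1{8(B_j+r)} .
$$

Since $\sum_j8(B_j+r)\le56rk$, Cauchy–Schwarz completes the proof. ∎

### A.2 The hard function

We construct a function to be maximized, and change its sign at the end. Fix $p\ge2$ with $\frac{2p-1}{3p+1}>\frac23-\delta$. Set $N=\lfloor\kappa^{1/(3p+1)}\rfloor$, $k=N^p$, and

$$
\nu_h=N^h/k,\qquad R_h=rkN^{2h+1},\qquad \tau_h=(k-1)(N-1)^h,\qquad \pi_h=100^hp\,\nu_h .
$$

We assume that $N$ is large in terms of $p$. Then $d\le R_p\le n$. Constants in $O(\cdot)$ may depend on $p$, and $\tilde O(\cdot)$ also hides a factor $(\log N)^{O(1)}$. All soft maxima use $q=3+2p\log N$.

**Variables.** Take an ordered tree whose root has height $p-1$. A vertex of height $h\ge1$ has $N$ children of height $h-1$. A vertex $u$ of height $0$ has $k$ children $(u,1),\dots,(u,k)$, called leaves.

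Each leaf $v$ owns blocks $X_{v,h}\in\mathbb R^{R_h\times R_h}$ for $1\le h\le p$. Each vertex of height $0$ owns blocks $Z_1,\dots,Z_{k-1}\in\mathbb R^{14rk\times d}$, and we put $Z_k=0$. All blocks occupy disjoint rows and the leftmost columns of the matrix. The *blocks of $u$* are those owned by $u$ or its descendants.

With $\bar X=(X+X^\top)/2$, define

$$
x_{v,h}=\frac{\operatorname{tr}\phi(\bar X_{v,h})}{R_h},\qquad
\sigma_{v,h}=\frac{10\operatorname{tr}\psi(\bar X_{v,h})}{R_h},\qquad
V_v=\sum_{h=1}^p\nu_hx_{v,h}.
$$

**Height zero.** For a vertex $u$ of height $0$, put $z_l=\|Z_l\|_F^2/d$ and $\vartheta(z)=z\,\theta(kz)$. Define

$$
\sigma_j=\sum_{l\ge j}\vartheta(z_l),\qquad
\rho_j=3k\sum_{l\ge j}z_l,\qquad
g_j=\operatorname*{smin}_{j\le l\le k}\big(k\langle\Lambda_l,Z_l\rangle+l\big),
$$

$$
J_u=\frac1{k^2}\sum_{j=1}^kw_j(\rho)\,g_j,\qquad
F_u=J_u+\sum_{j=1}^kw_j(\sigma)\,V_{(u,j)} .
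$$

The selectors take the first $k-1$ entries of $\rho$ and $\sigma$. Both sequences are nonincreasing, while $g_j$ is nondecreasing. For $v=(u,j)$, write $\sigma_{v,0}=\sigma_j$.

**Greater heights.** Call a leaf *$h$-last* if it equals or descends from the last child of its ancestor of height $h$. For $0\le h<p$, let $\chi_{v,h}=1$ if $v$ is $h$-last, and $\chi_{v,h}=1-\theta(\sigma_{v,h}/3)$ otherwise. Define the *flags*

$$
\beta_{v,h}=3\,\theta(\sigma_{v,h})\prod_{0\le h'<h}\chi_{v,h'}\qquad(1\le h\le p).
$$

For $u$ of height $h\ge1$ with children $u_1,\dots,u_N$, set

$$
b_i=\operatorname{smax}\{\beta_{v,h}:v\text{ below one of }u_i,\dots,u_N\},\qquad
F_u=\sum_{i=1}^Nw_i(b)\,(F_{u_i}+i\pi_h).
$$

The sequence $b$ is nonincreasing. Finally, put

$$
F=F_{\rm root},\qquad A=\theta\big(\operatorname{smax}_v\beta_{v,p}\big).
$$

Label the edges of the tree by the numbers $w_i(b)$ and $w_j(\sigma)$. We say that $u$ *selects* a leaf if all labels on the path from $u$ to that leaf are positive.

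**Lemma A.4 (Properties of one tree).** *Let $u$ have height $h$. The following hold at every point.*

*(a) If $u$ selects $v$, then $\chi_{v,h'}=1$ for all $h'\le h$. Moreover, $\sigma_{v,h}<3$ unless $v$ is $h$-last.*

*(b) $F_u$ is within $2N\pi_h$ of a convex combination of the values $V_v$ of the leaves it selects. In particular, $|F|=O(1)$.*

*(c) The first two derivatives of $F$ and $A$ along any $E$ with $\|E\|\le1$ are $\tilde O(1)$.*

*(d) If $A<1$, then $\|\nabla F\|_*\ge1/\tilde O(1)$.*

*Proof.* (a) For $h=0$, use Lemma A.2(b). For $h\ge1$, the factors $\chi_{v,h'}$ with $h'<h$ equal $1$ by induction. If $v$ lies below $u_i$ with $i<N$, then $3\theta(\sigma_{v,h})=\beta_{v,h}\le b_i<3$. Hence $\sigma_{v,h}<2$ and $\chi_{v,h}=1$.

(b) Let $j<k$. On the closure of $\{w_j(\rho)>0\}$, we have $z_l\le1/k$ for all $l\ge j$. There $|\langle\Lambda_l,Z_l\rangle|\le\sqrt{2d/(rk)}$, so $|g_j|=\tilde O(k)$. Also $g_k=k$. Thus $|J_u|=\tilde O(1/k)\le2N\pi_0$. The induction step follows from $2N\pi_{h-1}+N\pi_h\le2N\pi_h$.

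(c) The Daleckii–Krein formula gives $|D^2\operatorname{tr}g(X)[E,E]|\le\|g''\|_\infty\|E\|_F^2$ for symmetric $X,E$. An $R\times R$ block satisfies $\|E\|_F^2\le R\|E\|^2$. Hence, for $h\ge1$, the first two derivatives of $x_{v,h}$ and $\sigma_{v,h}$ are $O(1)$.

The blocks $Z_l$ share $d$ columns, so the corresponding blocks of $E$ satisfy $\sum_l\|E_l\|_F^2\le d$. The functions $\vartheta'(z)$ and $z\vartheta''(z)$ are $O(1)$, and

$$
\sum_{l\ge j}z_l\le\sigma_j+2.\tag{3}
$$

By Cauchy–Schwarz, the first two derivatives of $\sigma_j$ are $O(1)$ where $\sigma_j\le6$. Those of $\rho_j$ are $O(\sqrt k)$ and $O(k)$ where $\rho_j\le3$. Outside these regions they do not contribute to the derivatives of $F$ or $A$.

The first two derivatives of $g_j$ are $\tilde O(k)$ and $\tilde O(k^2)$. Together with the bound on $g_j$ from (b), the product rule shows that both derivatives of $J_u$ are $\tilde O(1)$. The rest of the construction has $O(1)$ layers of products of bounded functions, fixed smooth functions, soft maxima and selectors. By Lemmas A.1 and A.2(a), each layer preserves $\tilde O(1)$ bounds.

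(d) By Lemma A.2(a), the product $\omega$ of the labels from the root to some leaf $v$ is at least $1/\tilde O(1)$. Since $A<1$, we have $\beta_{v,p}<2$, and (a) gives $\sigma_{v,p}<2$. So at least four fifths of the eigenvalues of $\bar X_{v,p}$ lie in $(-2,2)$. The function $F$ depends on this block only through $V_v$. The corresponding block of $\nabla F$ is therefore $\omega\,\phi'(\bar X_{v,p})/R_p$, whose nuclear norm is at least $4\omega/5$. ∎

**Concatenation.** Take $M$ copies $W^1,\dots,W^M$ of the tree variables in disjoint rows. Add scalars $\xi_1,\dots,\xi_M$, each in the first column of its own row, and put $\xi_0=4$. For a large constant $B=B(p)$, define

$$
\Theta_i=\psi(\xi_{i-1}/2)\Big[1-\theta\Big(2\sum_{l\ge i}\psi(\xi_l)\Big)\Big],
$$

$$
\Psi=\sum_{i=1}^M\Theta_i\big[F(W^i)+A(W^i)^2\phi(\xi_i)\big]+B\sum_{i=1}^M\phi(\xi_i/2)^3 .
$$

**Lemma A.5 (Smoothness and large gradient).** *There is $K=\tilde O(1)$, independent of $M$, such that $-\Psi\in\mathcal F(K,KM)$ and $\|\nabla\Psi\|_*\ge1/K$ whenever $\xi_M=0$.*

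*Proof.* If $\Theta_i>0$, then $|\xi_{i-1}|>2$ and $|\xi_l|<2$ for all $l\ge i$. The open sets $\{\Theta_i>0\}$ are therefore disjoint. At any point, at most one term of the first sum contributes to its value or derivatives.

Since $\psi'^2\le2\|\psi''\|_\infty\psi$, each $\Theta_i$ has bounded Euclidean gradient and Hessian. The scalars share a column, so a direction $E$ changes them by a vector of length at most $\|E\|$. Lemma A.4 now gives $|D^2\Psi[E,E]|=\tilde O(\|E\|^2)$, and polarization gives the Lipschitz bound. Also $|\Psi|=O(M)$.

If $1\le|\xi_l|\le4$ for some $l\ge1$, then $\partial_{\xi_l}\Psi\ge3B/8-O(1)\ge1$. Otherwise let $i-1$ be the last index with $|\xi_{i-1}|>4$, taking $i=1$ if there is none. Since $\xi_M=0$, we have $i\le M$, and $\Theta_i=1$ near the point. Hence

$$
\partial_{\xi_i}\Psi\ge A^2,\qquad \nabla_{W^i}\Psi=\nabla F+2A\,\xi_i\nabla A .
$$

If $A$ is below a sufficiently small threshold $1/\tilde O(1)$, the second expression has nuclear norm at least $1/\tilde O(1)$ by Lemma A.4(c,d). Otherwise the first is at least $1/\tilde O(1)$. ∎

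### A.3 Every run advances slowly

Fix a row-respecting rank-$r$ corrected run for $-\Psi$, and write $\Gamma_t=\nabla\Psi(W_t)$. Then $W_t$ equals $\sum_{s<t}c_{ts}\Gamma_s$ plus corrections.

For a vertex or leaf $u$ in copy $i$, let $\omega_u$ be $\Theta_i$ times the product of the labels from the root to $u$. Its *birth time* $t_u$ is the first $t$ with $\omega_u(W_t)>0$, or $\infty$ if there is none.

If $u$ has height $h$, its *higher flags* are the $\beta_{v,h'}$ with $v$ below $u$ and $h'>h$. The blocks of $u$ enter $\Psi$ only through $F_u$ and these nonnegative flags. Therefore

$$
\text{if the higher flags of }u\text{ vanish, then }\nabla\Psi=\omega_u\nabla F_u\text{ on the blocks of }u.\tag{4}
$$

The same holds for a leaf $v$, with $V_v$ and all of its flags. Flags vanish when their blocks do. By induction on time and the row-respecting property, the rows of these blocks vanish in $\Gamma_t$ for $t<t_u$, and in $W_t$ for $t\le t_u$.

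**Lemma A.6 (Delay).** *If $u$ has height $h$, its higher flags vanish at $W_t$ for every $t<t_u+\tau_h$.*

*Proof.* We use induction on $h$, and may assume $t_u<\infty$. Call the times $t<t_u+\tau_h$ the *window*.

**Step 1: the last child of $u$ is not born in the window.**

Let $h=0$. The part of $\nabla_{Z_l}F_u$ that comes from differentiating the $g_j$ is $k^{-1}\alpha_l\Lambda_l$. Here $\alpha$ is the probability vector obtained by averaging the soft-minimum gradients with weights $w_j(\rho)$. Every other contribution to $\nabla_{Z_l}\Psi$ is a multiple of $Z_l$.

Suppose $Z_l=0$ for all $l>i$, where $i\le k-2$. By Lemma A.2(b), both selectors are supported on $[1,i+1]$. In each relevant soft minimum, the entries $l>i+1$ exceed entry $i+1$ by at least one. So $\alpha$ is also supported on $[1,i+1]$.

Inductively, only $Z_1,\dots,Z_i$ can be nonzero at time $t_u+i$. Throughout the window, we thus have $w_k(\sigma)=0$ and $\alpha_k=0$.

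Now let $h\ge1$, and let $t_i^*$ be the earliest birth time among $u_i,\dots,u_N$. If $t_{i+1}^*$ is finite, then $b_i>1$ at that time. Some flag $\beta_{v,h}$ below $u_i,\dots,u_N$ is then positive. The lemma at height $h-1$ gives $t_{i+1}^*\ge t_i^*+\tau_{h-1}$. Since $t_1^*\ge t_u$, we obtain $t_N^*\ge t_u+\tau_h$.

**Step 2: linear quantities that corrections cannot change.**

At most $r\tau_h$ corrections touch the blocks of $u$ during the window.

Fix $v$ below $u$ and $h'\ge\max\{h,1\}$. Let $\Pi$ project onto the span of the rows and columns of these corrections, restricted to the block $X_{v,h'}$. Its rank is at most $2r\tau_h\le R_{h'}/10$.

The matrices $aI+\Pi Y\Pi$ form a linear space that contains the restricted corrections. It is closed under $X\mapsto\phi'(\bar X)$ and $X\mapsto\psi'(\bar X)$. It therefore contains this block of every $W_t$ and $\Gamma_t$ in the window. Call $a$ the *bulk* of the block. The bulk is linear and is zero on corrections, and $g(\bar X)$ has bulk $g(a)$. For the block of $W_t$,

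$$
|a|\le1\Rightarrow\sigma_{v,h'}\le1,\qquad
|a|\ge2\Rightarrow\sigma_{v,h'}\ge9,\qquad
|x_{v,h'}|\le|a|+\frac{6r\tau_h}{R_{h'}} .\tag{5}
$$

If $h=0$, also let $P$ project onto the row space of the corrections, restricted to the first $d$ columns. Its rank is at most $rk$. Since $\nabla_{Z_l}\Psi\in\operatorname{span}\{\Lambda_l,Z_l\}$, the block $Z_l$ of every $W_t$ and $\Gamma_t$ in the window satisfies

$$
Z_l(I-P)=a_l\Lambda_l(I-P)
$$

for a scalar $a_l$. This scalar is unique by Lemma A.3. It is linear and is zero on corrections. By (3) and Lemma A.3, at $W_t$ we have

$$
\sigma_j\le6\ \Rightarrow\ \sum_{l\ge j}|a_l|\le\sqrt{448\,rkd}\le22d.\tag{6}
$$

For each leaf $v$ below $u$, define a linear functional $S_v$ and a constant $\gamma$:

- If $h\ge1$, let $S_v$ be the bulk of the block $X_{v,h}$, and let $\gamma=\nu_h/R_h$.
- If $h=0$ and $v=(u,j)$, let $S_v=\sum_{l\ge j}a_l$, and let $\gamma=1/(2k)$.

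We prove by induction on $t$ in the window that the higher flags vanish and that

$$
S_v(\Gamma_t)\ge\gamma\,\omega_v(W_t)\qquad\text{for all }v\text{ below }u.\tag{7}
$$

Assume both statements at all times $s<t$.

**Step 3: the higher flags vanish at time $t$.**

Put $\mu_v=\sum_{s<t}c_{ts}\,\omega_v(W_s)$. Because $c_{ts}\ge0$, inequality (7) gives

$$
S_v(W_t)\ge\gamma\mu_v\ge0.\tag{8}
$$

Suppose first that $\sigma_{v,h}(W_t)<6$. Then (5), (6) and (8) give $\mu_v\le2R_h/\nu_h$ if $h\ge1$, and $\mu_v\le44dk$ if $h=0$. Since $R_h/\nu_h=rk^2N^{h+1}$, we can write both bounds as

$$
\mu_v\le\eta_hR_h/\nu_h,\qquad \eta_0=O(N^{-1}\log N),\qquad \eta_h=2\quad(h\ge1).
$$

Let $h'>h$. The block $X_{v,h'}$ enters $F_u$ only through $V_v$. By (4), its bulk in $\Gamma_s$ lies in $[0,\omega_v(W_s)\nu_{h'}/R_{h'}]$ for every $s<t$. Its bulk in $W_t$ therefore lies in $[0,\eta_hN^{h-h'}]\subset[0,1]$. By (5),

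$$
\beta_{v,h'}=0,\qquad \nu_{h'}|x_{v,h'}|\le(\eta_h+6N^{-2})\nu_h .
$$

The terms of $V_v$ with $h'\le h$ are each at most $3\nu_h$ in absolute value. Hence, whenever $\sigma_{v,h}<6$,

$$
|V_v|\le3p\,\nu_h\ \ \text{if }h\ge1,\qquad |V_v|=\tilde O\big(1/(kN)\big)\ \ \text{if }h=0.\tag{9}
$$

If $\sigma_{v,h}\ge6$ and $v$ is not $h$-last, then $\chi_{v,h}=0$. If $v$ is $h$-last, its blocks vanish by Step 1. So all higher flags vanish at time $t$, and (4) applies.

If $\omega_u(W_t)=0$, both sides of (7) are zero. Assume from now on that $\omega_u(W_t)>0$. By Step 1 and Lemma A.4(a), every leaf selected by $u$ has $\sigma_{v,h}<3$, and so satisfies (9).

**Step 4: proof of (7) for $h\ge1$.**

By (9) and Lemma A.4(b), each child with $w_i(b)>0$ satisfies

$$
|F_{u_i}|\le3p\,\nu_h+2N\pi_{h-1}\le\pi_h/20 .
$$

Thus $F_{u_i}+i\pi_h$ is increasing on the support of $w(b)$. Lemma A.2(c) gives $\partial F_u/\partial b_i\ge0$ for all $i$, and hence $\partial F_u/\partial\sigma_{v,h}\ge0$. With $a=S_v(W_t)$, we have

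$$
S_v(\Gamma_t)=\frac{\nu_h}{R_h}\,\omega_v\,\phi'(a)+\frac{10\,\omega_u}{R_h}\,\frac{\partial F_u}{\partial\sigma_{v,h}}\,\psi'(a).
$$

By (8), $a\ge0$, so the second term is nonnegative. If $\omega_v>0$, then $\sigma_{v,h}<3$. In that case (5) gives $a<2$, so $\phi'(a)=1$. This proves (7).

**Step 5: proof of (7) for $h=0$.**

Differentiation gives

$$
\nabla_{Z_l}F_u=\frac{\alpha_l}{k}\Lambda_l+\Big(\sum_{i\le l}\lambda_i\Big)Z_l+\zeta_lZ_l,\tag{10}
$$

where

$$
\lambda_i=\frac6{kd}\sum_jg_j\,\partial_iw_j(\rho),\qquad
\zeta_l=\frac{2\vartheta'(z_l)}d\sum_{i\le l}\sum_jV_{(u,j)}\,\partial_iw_j(\sigma).
$$

Fix $v=(u,j)$ and apply $S_v$ to the three terms of (10). The first contributes $k^{-1}\sum_{l\ge j}\alpha_l\ge0$. The second contributes $\sum_i\lambda_iS_{(u,\max\{i,j\})}(W_t)$, which is nonnegative by Lemma A.2(c) and (8).

Only selected leaves contribute to $\zeta_l$. So (9) and Lemma A.2(a) give $|\zeta_l|=\tilde O(1/(dkN))$. Moreover, $\zeta_l=0$ unless $z_l>1/k$ and $\sigma_l<3$. Applying (6) at the first such $l$ yields

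$$
\sum_l|\zeta_la_l|=\tilde O\big(1/(kN)\big)\le\frac1{2k}.
$$

There are two cases.

- Suppose $j=1$, or $z_l>1/k$ for some $l\ge j-1$. If $j>1$, then $\rho_{j-1}>3$, so $w_i(\rho)=0$ for all $i<j$. In either event, $\alpha$ is supported on $[j,k-1]$. The first term contributes $1/k$, and $S_v(\Gamma_t)\ge\omega_u/(2k)\ge\gamma\omega_v$.
- Otherwise $\sigma_{j-1}=0$, so $\omega_v=0$. Also $\zeta_l=0$ for all $l\ge j$, so $S_v(\Gamma_t)\ge0$.

This proves (7) and completes both inductions. ∎

### A.4 The lower bounds

*Proof of Theorem 3.3.* Let $T_i$ be the first time at which $\partial_{\xi_l}\Psi(W_t)\ne0$ for some $l\ge i$, or $\infty$ if there is none. For $t\le T_i$, all $\xi_l$ with $l\ge i$ vanish. So the roots of copies $i+1,\dots,M$ are not born by time $T_i$.

At $\xi_l=0$ we have $\partial_{\xi_l}\Psi=\Theta_lA(W^l)^2$. This is nonzero only if a higher flag of the root of copy $l$ is positive. Lemma A.6 gives $T_1\ge\tau_{p-1}$ and $T_{i+1}\ge T_i+\tau_{p-1}$. Hence $\xi_M=0$ for all $t\le M\tau_{p-1}$, and $\|\nabla\Psi(W_t)\|_*\ge1/K$ at these times by Lemma A.5.

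Set

$$
M=\Big\lfloor\frac H{4K^4}\Big\rfloor,\qquad \lambda=\frac{2K^2\varepsilon}L,\qquad f(W)=-\frac{L\lambda^2}K\,\Psi(W/\lambda).
$$

Since $H\ge\kappa^\delta$ and $\kappa$ is large, $M\ge1$ and $M\ge H/(8K^4)$. The function $f$ is $L$-smooth, and its gap is at most $L\lambda^2M\le\Delta$. Dividing a run for $f$ by $\lambda$ gives a run for $-\Psi$. Therefore $\|\nabla f(W_t)\|_*\ge L\lambda/K^2=2\varepsilon$ for all $t\le M\tau_{p-1}$. For large $\kappa$,

$$
M\tau_{p-1}\ge\frac{\kappa^{(2p-1)/(3p+1)}H}{\tilde O(1)}\ge\kappa^{2/3-\delta}H .
$$

The construction uses $m_0=O(MN^{2p-1}n)\le n\kappa H$ rows. The function ignores any further rows. ∎

*Proof of Corollary 3.4.* Take the function $f$ above on $m_0$ rows, and let $T=\lfloor\kappa^{2/3-\delta}H\rfloor$. Run the algorithm on $f(U^\top W)$, where $U\in\mathbb R^{m\times m_0}$ has orthonormal columns chosen during the run.

Choose column $i$ at the first time $s$ when row $i$ of $\nabla f(U^\top W_s)$ is nonzero. Take it orthogonal to the columns already chosen and to the ranges of all corrections made before time $s$. Choose the remaining columns in the same way at time $T$. This is possible because $m\ge m_0+rT$.

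Every column not chosen before time $s$ is orthogonal to the range of $W_s$, so the answers are consistent with the final $U$. The sequence $U^\top W_t$ is a row-respecting run for $f$, with corrections $U^\top C_{s,i}$. Finally, $f(U^\top\cdot)\in\mathcal F(L,\Delta)$ and $\|U\nabla f\|_*=\|\nabla f\|_*$. ∎

### A.5 The upper bound

*Proof of Theorem 3.6.* We return to the notation of Section 3.3. The threshold $\tau$ exists by the intermediate value theorem. The step $S=S(G)$ satisfies

$$
\langle G,S\rangle=\tau^2,\qquad \|S\|\le\tau,\qquad \|S\|_F^2\le r\tau^2 .
$$

The singular values $g_i>\tau/r$ sum to at most $\tau$. Hence $G-S/r$ has rank less than $r$ and nuclear norm at most $\tau$.

**Descent.** Smoothness gives $f(X_{t+1})\le f(Y_t)-\tau_t^2/2$. Integration by parts against the exponential density gives $\mathbb E[f(X_t)-f(Y_t)]=\mathbb E\langle G_t,M_t\rangle$. Therefore

$$
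\mathbb E\sum_t\big(\langle G_t,M_t\rangle+\tau_t^2/2\big)\le\Delta=Tv^2.\tag{11}
$$

**One phase.** Let $\bar G$ be the sum of the gradients in a phase. Choose $\bar M$ with $\|\bar M\|\le v/k$ and $\langle\bar G,\bar M\rangle=(v/k)\|\bar G\|_*$. Then $\|\bar M\|_F^2\le nv^2/k^2\le rkv^2$.

Lowering a singular value $s>2v$ to $v$ reduces the squared Frobenius distance to $\bar M$ by at least $(s-v)(s+v-2\|\bar M\|)\ge v^2$. Suppose $q_t$ values are lowered in iteration $t$. Since $\|M_t-\bar M\|\le3v$, the moment before any reset satisfies

$$
\|M_{t+1}-\bar M\|_F^2+v^2q_t\le\|M_t-\bar M\|_F^2+r\big(\langle G_t,M_t-\bar M\rangle+3v\tau_t+\tau_t^2/4\big).
$$

**Summation.** Telescope within each phase, divide by $r$, and use $3v\tau_t\le\tau_t^2/8+18v^2$. Summing over phases and applying (11) gives

$$
\mathbb E\Big[\frac{v^2}r\sum_tq_t+\frac vk\sum_{\rm phases}\|\bar G\|_*+\frac18\sum_t\tau_t^2\Big]\le20Tv^2.\tag{12}
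$$

In particular, $\mathbb E\sum_t\tau_t\le13Tv$. The path $X_0,Y_0,X_1,\dots$ thus has expected length at most $15Tv$ in the operator norm. By smoothness, $\|G_t-\bar G/k\|_*$ is at most the path length of its phase. Hence

$$
\frac1T\sum_t\mathbb E\|G_t\|_*\le20kv+15kv=35k\sqrt{\Delta/T}\le\varepsilon .
$$

**Rank accounting.** The queries $Y_t$ have the form (2). Their corrections are the singular components of $G_s-S(G_s)/r$ and the components removed in step 4. All of these lie in the column space of past gradients, so the run is row-respecting. Iteration $t$ introduces at most $r+q_t$ corrections, which fit into $1+\lceil q_t/r\rceil$ queries at $Y_t$. By (12), $\mathbb E\sum_tq_t\le20rT$. The expected length of the run is therefore at most $22T=O((n/r)^{2/3}H)$. ∎
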